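\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\XS}{\mathcal{X}}
\newcommand{\YS}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\app}{\mathrm{app}}

\begin{document}

\title{One-Pass Relative Entropy Coding of Finite Channels\\ with Bounded Encoder Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relative entropy code lets a sender who observes $X$ convey a sample from $P_{Y|X}$ at a cost close to the mutual information. In lossless compression, stream codes such as asymmetric numeral systems (ANS) work in one pass, and their redundancy is exponentially small in the encoder's memory. Flamich and Hill recently built a relative entropy code from ANS and bits-back coding, which raises the question of whether this efficiency can carry over.

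We answer the question for iid inputs and every channel on finite alphabets. Our encoder reads its input once. It has an $s$-bit register and an unbounded stack, on which it may make up to $2^s$ pushes and pops per symbol. The common randomness and the decoder are unrestricted. The best redundancy per symbol is $O(2^{-s/2})$ if the channel is perfectly representable, $\Theta(1/s)$ if it is singular but not perfectly representable, and $\Theta((\log s)/s)$ if it is non-singular. In the last two cases, no such encoder improves on a buffered block code by more than a constant factor.

For encoders that only append to the stream, and strictly positive channels that satisfy a generic non-degeneracy condition, we also find the constant: the redundancy is asymptotic to $\Ent[X](\log s)/(2s)$. The same law holds for lossy compression when the optimal test channel meets these conditions.
\end{abstract}

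\section{Introduction}

Let $X,Y\sim P_{X,Y}$. In channel simulation, a sender observes $X$ and transmits a binary message, from which the receiver produces an exact sample of $P_{Y|X}$. Both may use common randomness $Z$ that is independent of $X$. The cost is at least $I=I[X;Y]$ bits on average, and $I+\log(I+1)+O(1)$ bits suffice \cite{harsha,lielgamal}.

For $n$ independent and identically distributed (iid) copies of a finite channel, the excess over $nI$ is now well understood. It is $(\frac12+o(1))\log n$ unless the channel is \emph{singular}, in which case it is $o(\log n)$ \cite{sw,fsw}. Flamich and Hill \cite{bbrs} approached the singular case through their bits-back rejection sampler, which pops bits from an ANS stream as well as pushing bits onto it. The ring toss code \cite{ringtoss} then brought the singular excess down to a constant, and the one-shot cost of every channel is now known to within a constant \cite{functional}; see also \cite{liconstant}.

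These bounds treat $X^n$ as one block that the encoder holds in full. Lossless compression has no such requirement. An ANS encoder \cite{duda} reads each symbol once, keeps an $s$-bit state, and wastes only $2^{-\Omega(s)}$ bits per symbol. Bits-back coding extends the same architecture to latent variable models \cite{townsend}. It is therefore natural to ask: for which channels can a stream code, with or without bits back, amortise the redundancy of relative entropy coding in this way?

The block converses do not answer this question, for three reasons:
\begin{enumerate}
\item They guarantee only $O(\log n)$ wasted bits in total, which vanishes per symbol when $s$ is fixed and $n\to\infty$.
\item A stream code has no blocks. Every output may depend on the whole message, and hence on inputs arbitrarily far in the future.
\item An encoder that can pop bits may use the stream itself as unbounded storage.
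\end{enumerate}

This paper determines the order of the best per-symbol redundancy $\rho(s)$, up to exponentially small terms, for all finite channels. The encoder makes one pass with an $s$-bit register, a stack, and at most $2^s$ stack operations per symbol. Theorem~\ref{thm:main} states that
\begin{align}\label{eq:tri}
\rho(s)=\begin{cases}
O(2^{-s/2}) & \text{if $X\to Y$ is perfectly representable,}\\
\Theta(1/s) & \text{if it is singular but not perfectly representable,}\\
\Theta((\log s)/s) & \text{if it is non-singular.}
\end{cases}
\end{align}
The perfectly representable channels \cite{coban} are those that common randomness reduces, symbol by symbol and at no loss, to entropy coding. For every other finite channel, reaching redundancy $\varepsilon$ takes $\Omega(1/\varepsilon)$ bits of memory rather than $O(\log(1/\varepsilon))$.

Theorem~\ref{thm:sharp} finds the constant for encoders that never pop and for \emph{regular} channels, a generic class that includes the binary symmetric channel. It is $\Ent[X]/2$, so to leading order the best strategy is to fill the register with source symbols and code them as a block. Corollary~\ref{cor:lossy} gives the same law for lossy compression with a regular test channel.

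We know of no published converse of this kind for channel simulation. In source coding, Ziv \cite{ziv} found the first-order limit of finite-state lossy encoders, and Zhang, Yang and Wei \cite{zyw} found the redundancy of lossy block codes. Neuhoff and Gilbert \cite{ng} and Shayevitz et al.\ \cite{shayevitz} constrain delay, which we leave free. Our use of the past inputs as extra common randomness follows \cite{ng}. Other borrowed ideas are credited where they appear.

\subsection{Notation}
We write $\log$ and $\ln$ for the binary and natural logarithms, $\Ent$ for entropy, $\KL$ for relative entropy in bits, and $d_H$ for Hamming distance. The alphabets $\XS,\YS$ are finite, and all their letters have positive probability. We abbreviate
\[
\mu=P_X,\qquad H=\Ent[X],\qquad V_y=P_{X|Y=y},\qquad r(x,y)=\frac{V_y(x)}{\mu(x)}=\frac{P_{Y|X}(y\mid x)}{P_Y(y)}.
\]
On words, $\mu$, $V$ and $r$ denote the corresponding products. Bold letters are words of length $k$. For binary strings, $|w|$ is the length of $w$, and $w\preceq w'$ means that $w$ is a prefix of $w'$. Positive constants $c,C$ may change from line to line. They depend only on $P_{X,Y}$ and, where one has been fixed, on a parameter $\epsilon$.

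\section{Background}

We need three classes of channels, the known block codes, a definition of stream codes, and a family of reference measures.

\subsection{Singular, Perfectly Representable and Regular Channels}

\begin{definition}[\cite{sw,coban}]
The channel $X\to Y$ is \emph{singular} if, for each $y$, the function $r(\cdot,y)$ takes only one non-zero value. It is \emph{perfectly representable} if there is a random map $F:\XS\to\YS$, independent of $X$, such that $Y=F(X)$ has the prescribed joint law with $X$ and $\Ent[Y\mid F]=I$.
\end{definition}

Since $\Ent[Y\mid F]=I+I[X;F\mid Y]$, the last condition is equivalent to $I[X;F\mid Y]=0$. Erasure channels and channels with $I=0$ are perfectly representable. Every perfectly representable channel is singular, but the converse fails: on three letters, take $Y$ uniform over the two letters other than $X$ \cite[Lemma 2 and Example 1]{coban}.

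\begin{definition}\label{def:regular}
The channel is \emph{regular} if $|\XS|\ge2$, $r>0$ everywhere, and the following holds. For all $x\ne x'$ and every distribution $\sigma$ on $\YS$ with $\sum_y\sigma(y)V_y=\mu$, there is a $y$ with $\sigma(y)>0$ and $r(x,y)\ne r(x',y)$.
\end{definition}

A strictly positive channel with $|\XS|\ge2$ is regular if $x\mapsto P_{Y|X}(y\mid x)$ is injective for each $y$, which is the generic situation. It is also regular if its rows are distinct and the $V_y$ are linearly independent, since then $\sigma=P_Y$. The condition excludes, for example, a channel followed by random erasures. There the erased positions can be drawn from $Z$, and their inputs need never be stored.

\subsection{Block Codes}
We use one existing coding theorem \cite[Corollaries 3 and 4]{ringtoss}. For every finite channel there is an exact stochastic code for $X^k\to Y^k$, prefix-free for each value of $Z$, with expected length at most $kI+\beta_k$, where
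\begin{align}\label{eq:block}
\beta_k=\begin{cases}\log e+1&\text{if the channel is singular,}\\ (\tfrac12+o(1))\log k&\text{otherwise.}\end{cases}
\end{align}

\subsection{Stream Codes and Bits-Back Coding}
A bits-back encoder starts from an existing stream, may consume some of it, and is charged for the net growth. In return, the decoder must restore the original stream.

\begin{definition}[Stream code with memory $s$]\label{def:stream}
The input $X^n$ is iid with law $\mu$, and $Z$ is independent of it. The encoder has a register with at most $2^s$ states, started in a fixed state, and a binary stack. The stack initially holds a string $B_0$ of $\ell\ge0$ fair bits, independent of $(X^n,Z)$, where the designer chooses $\ell$.
\begin{itemize}
\item Round $t=1,\dots,n$ consists of between $1$ and $2^s$ \emph{moves}.
\item A move pushes a bit, pops a bit or leaves the stack alone. It also updates the register and decides whether the round is over. It is an arbitrary function of $Z$, $t$, $X_t$, the register, and the top bit of the stack (or the fact that the stack is empty).
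\item The message $B$ is the final stack, read from the bottom. The decoder is an arbitrary function of $(B,Z)$. It must return $B_0$ and a word $Y^n$ with $(X^n,Y^n)\sim P_{X,Y}^{\otimes n}$.
\end{itemize}
The code is \emph{append-only} if it never pops.
\end{definition}

Private randomness can be included in $Z$. The computation within a move is free, so only what is carried between moves is limited. We define
\[
\rho(s)=\liminf_{n\to\infty}\ \inf\frac{\Exp|B|-\ell}{n}-I,
\]
where the infimum runs over stream codes with memory $s$. Restricting it to append-only codes defines $\rho_\app(s)\ge\rho(s)$.

\subsection{Planted Laws}
A \emph{planted law} on $\XS^k\times\YS^k$ has the form $Q(\bx,\by)=\nu(\by)V_\by(\bx)$, where $\nu$ is an arbitrary distribution. Its \emph{density} is
\[
g(\bx)=\frac{Q(\bX=\bx)}{\mu(\bx)}=\sum_\by\nu(\by)\,r(\bx,\by).
\]
Since $\Exp_\mu g=1$, we have
\begin{align}\label{eq:markov}
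\mu(g>k)\le 1/k,\qquad Q\big(g(\bX)<1/k\big)\le 1/k.
\end{align}
We will compare the true law $P$ of a code with a planted law using the data processing bound, valid for any event $\cA$:
\begin{align}\label{eq:dp}
\KL(P\,\|\,Q)\ge P(\cA)\log\frac1{Q(\cA)}-1.
\end{align}

\section{Relative Entropy Coding with Bounded Memory}

The upper bounds come from two simple append-only codes, both with $\ell=0$.

\textbf{The ANS code.}
Suppose the channel is perfectly representable. Let $Z$ contain iid copies $F_t$ of $F$, and put $Y_t=F_t(X_t)$. Given $Z$, this symbol has law $p_t=\mu\circ F_t^{-1}$, and $\Exp[-\log p_t(Y_t)]=I$. We encode it with range ANS \cite{duda}.

For large $m$, let $n_y=\lfloor 2^mp_t(y)\rfloor$ and keep a state $u\in[2^{2m},2^{2m+1})$. To encode $y$, shift low bits of $u$ onto the stack until $u<n_y2^{m+1}$, and then set
\[
u\gets 2^m\lfloor u/n_y\rfloor+(u\bmod n_y)+\textstyle\sum_{y'<y}n_{y'}.
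\]
The final state is pushed at the end, and the decoder undoes the steps in reverse order. Each step increases the stack height plus $\log u$ by at most
\[
\log(2^m/n_y)+\log(1+2^{-m})=-\log p_t(y)+O(2^{-m}).
\]
The register needs $2m+O(1)$ bits, so $\rho_\app(s)=O(2^{-s/2})$.

\textbf{The buffered block code.}
For any channel, fix $\epsilon>0$ and let $k=\lfloor s/(H+2\epsilon)\rfloor$. The set $\mathcal T=\{\bx:\mu(\bx)\ge2^{-k(H+\epsilon)}\}$ has at most $2^{k(H+\epsilon)}$ elements and probability at least $1-2^{-ck}$. Each block of $k$ inputs is handled as follows, with a two-bit flag to identify the case:
\begin{enumerate}
\item While the symbols read so far form a prefix of a word in $\mathcal T$, store the index of this prefix among those of the same length.
\item If this fails, write out the input block uncompressed. The decoder then samples the output itself.
\item Otherwise, apply the code of \eqref{eq:block} with fresh common randomness. Write its codeword or its uncompressed output, whichever is shorter.
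\end{enumerate}
A final incomplete block is sent uncompressed. The output has the correct law for every input. Writing takes $O(k)$ moves and a counter of $O(\log k)$ bits, so the code has memory $s$ once $s$ is large. Thus
\begin{align}\label{eq:upper}
\rho_\app(s)\le(\beta_k+3)/k.
\end{align}

\subsection{Rate Analysis of Arbitrary Stream Codes}

\begin{theorem}[Redundancy with bounded memory]\label{thm:main}
For every $P_{X,Y}$ on finite alphabets, both $\rho(s)$ and $\rho_\app(s)$ satisfy \eqref{eq:tri} as $s\to\infty$.
\end{theorem}

The idea of the converse is that an encoder with little memory cannot keep many outputs undecided. It must therefore settle most of them within $O(s)$ rounds, and it pays a block-like penalty each time. We first split the redundancy over windows of the input.

Fix a stream code and let $Z'=(Z,B_0)$. The length $|B|$ takes at most $2^{s+1}n+1$ values, and $B_0$ is a function of $(B,Z)$. Hence
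\[
\ell+\Ent[B\mid Z']=\Ent[B\mid Z]\le\Exp|B|+\log(2^{s+1}n+1).
\]
Given $Z'$, the message is a function of $X^n$, so $P(X^n\mid B,Z')=\mu(X^n)/P(B\mid Z')$. It follows that
\begin{align}\label{eq:identity}
\Ent[B\mid Z']=\Exp\log r(X^n,Y^n)+\Exp\,\KL\big(P_{X^n|B,Z'}\,\|\,V_{Y^n}\big),
\end{align}
and the first term on the right equals $nI$.

Cut the rounds into $\lfloor n/k\rfloor$ consecutive windows of length $k$ and a remainder. For a window $T=\{b-k+1,\dots,b\}$, write $\bX=X_T$, $\bY=Y_T$ and $\Xi=(Z',X^{b-k})$. Define its cost as
\[
\cE_T=\Exp\,\KL\big(P_{\bX|B,\Xi}\,\|\,V_\bY\big).
\]
The chain rule applied to \eqref{eq:identity} gives
\begin{align}\label{eq:windows}
\Exp|B|-\ell\ \ge\ nI+\sum_T\cE_T-\log(2^{s+1}n+1).
\end{align}

Let $S$ be the \emph{configuration} after round $b$, meaning the register together with the whole stack. Given $\Xi$, the word $\bX$ has law $\mu$, the configuration $S$ is a function of $\bX$, and $\bY$ is a function of $B$. Moreover $\bX-S-B$ is a Markov chain given $\Xi$, since the later inputs are independent of $(\Xi,\bX)$.

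For each value of $\Xi$, let $P$ be the conditional law of $(B,\bX)$. Let $Q$ be the law under which $B$ has the same marginal and $\bX\mid B\sim V_\bY$. Then $(\bX,\bY)$ is planted under $Q$, and $\cE_T$ is the average of $\KL(P\,\|\,Q)$ over $\Xi$.

We need two lemmas, proved in Appendices~\ref{app:stack} and~\ref{app:decide}. The first says that the stack holds little that the decoder never learns.

\begin{lemma}\label{lem:stack}
Suppose $I>0$. For all large $s$, every stream code with memory $s$ and every window of length $k\le s^2$ satisfy $\Ent[S\mid B,\Xi]\le Cs$.
\end{lemma}

For the second, suppose the channel is non-singular. Choose letters with $0<r(x_0,y_0)<r(x_1,y_0)$, and put
\[
\alpha=P_{X,Y}(x_0,y_0)/2,\qquad A(\bx,\by)=\{j:\text{the $j$th letters of $\bx,\by$ are $x_0,y_0$}\}.
\]

\begin{lemma}\label{lem:decide}
There is a $\delta>0$, depending only on $P_{X,Y}$, such that for all large $k$, every planted law $Q$ and every map $\hat\by:\XS^k\to\YS^k$ satisfy
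\[
Q\big(g(\bX)\le k,\ d_H(\hat\by(\bX),\bY)\le\delta k,\ |A(\bX,\bY)|\ge\alpha k\big)\le\frac{C\log k}{\sqrt k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from the ANS code, \eqref{eq:block} and \eqref{eq:upper}. For the lower bounds, suppose the channel is not perfectly representable, so that $I>0$.

We may assume that the $V_y$ are distinct. Merging outputs with equal $V_y$ preserves $I$ and the values of $r$, and the decoder can do the merging. A perfect representation of the merged channel would give one of the original, by splitting the outputs with independent randomness.

Let $k=Ks$, where the integer $K$ will depend only on $P_{X,Y}$. By \eqref{eq:windows}, it suffices to show that every window has $\cE_T\ge c$, and that $\cE_T\ge c\log k$ in the non-singular case. We may therefore assume $\cE_T\le s$.

\textbf{Most outputs are decided within the window.}
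The Markov property and Lemma~\ref{lem:stack} give
\[
\Exp\,\KL\big(P_{\bX|S,\Xi}\,\|\,V_\bY\big)=\cE_T+I[\bX;S\mid B,\Xi]\le Cs.
\]
As $V_\bY$ is a product measure, the left side is at least $\sum_{j\in T}\Exp\,\KL(P_{X_j|S,\Xi}\,\|\,V_{Y_j})$. Let $\hat Y_j$ be a letter $y$ for which $V_y$ is closest to $P_{X_j|S,\Xi}$ in total variation. If $\hat Y_j\ne Y_j$, then the distance from $P_{X_j|S,\Xi}$ to $V_{Y_j}$ is at least half the minimum distance between the $V_y$. Pinsker's inequality now yields
\begin{align}\label{eq:errors}
\frac1k\sum_{j\in T}\Prob[\hat Y_j\ne Y_j]\le\frac{C}{K},
\end{align}
with $C$ independent of $K$. Note that $\hat\bY$ is a function of $(\Xi,\bX)$.

\textbf{Every window costs a constant.}
Consider all laws of a triple $(X,Y,F)$ in which $(X,Y)\sim P_{X,Y}$ and $F$ is a random map independent of $X$. They form a compact set. On this set, the continuous function
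\[
\Prob[F(X)\ne Y]+I[X;F\mid Y]
\]
has no zero, because the channel is not perfectly representable. Let $2\delta_0>0$ be its minimum.

If $K$ is large, \eqref{eq:errors} gives a $j\in T$ with $\Prob[\hat Y_j\ne Y_j]\le\delta_0$. The variable $U=(\Xi,X_{T\setminus\{j\}})$ is independent of $X_j$, and $\hat Y_j=F(X_j)$ for a map $F$ determined by $U$. The chain rule with $j$ placed last, followed by convexity, gives
\[
\cE_T\ge\Exp\,\KL\big(P_{X_j|U,B}\,\|\,V_{Y_j}\big)\ge I[X_j;F\mid Y_j]\ge\delta_0.
\]

\textbf{Non-singular windows cost a logarithm.}
For each value of $\Xi$, let $\cA$ be the event of Lemma~\ref{lem:decide} for the estimator $\hat\bY$. Under the true law, its first condition fails with probability at most $1/k$, by \eqref{eq:markov}. The second fails with probability at most $C/(K\delta)$, by \eqref{eq:errors}. The third fails with probability $o(1)$, because the pairs $(X_j,Y_j)$ are iid.

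Choosing $K$ large, we get $\Prob[\cA]\ge1/2$ for all large $s$. Averaging \eqref{eq:dp} over $\Xi$ then gives
\[
\cE_T\ge\frac12\log\frac{\sqrt k}{C\log k}-1\ge\frac15\log k.\qedhere
\]
\end{proof}

\subsection{Exact Rate Analysis of Append-Only Codes}

\begin{theorem}[The leading constant]\label{thm:sharp}
If $X\to Y$ is a regular finite channel, then as $s\to\infty$,
\[
\rho_\app(s)=(1+o(1))\,\frac{\Ent[X]}{2}\cdot\frac{\log s}{s}.
\]
\end{theorem}

Here we use windows only slightly longer than $s/H$, which is too short for \eqref{eq:errors} to help. Such a window still does not fit in the register, so the encoder must write some of it to the stream or forget some of it. We show that doing either to a small fixed fraction of the window already costs the full $\frac12\log k$ bits. The next two lemmas treat writing and forgetting, respectively. Both are proved in Appendix~\ref{app:gradient}.

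\begin{lemma}\label{lem:write}
Suppose $r>0$. For every planted law $Q$ and every $a\ge2$,
\[
Q\big(a\le\ln g(\bX)\le a+1\big)\le C\sqrt k/a.
\]
\end{lemma}

\begin{lemma}\label{lem:forget}
Suppose the channel is regular, and fix $\epsilon>0$. Let $Q$ be a planted law, extended by a word $\bX'\in\XS^k$ that is conditionally independent of $\bY$ given $\bX$. For all large $k$,
\[
Q\Big(g(\bX)\le k,\ d_H(\bX,\bX')\ge\epsilon k,\ \ln\frac{r(\bX',\bY)}{r(\bX,\bY)}\ge-k^{2/3}\Big)\le\frac{C\log k}{\sqrt k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound follows from \eqref{eq:block} and \eqref{eq:upper} by letting $\epsilon\to0$.

For the converse, fix $0<\epsilon<H/5$ and let $k=\lceil s/(H-4\epsilon)\rceil$. Fix a window and a value of $\Xi$. All $o(1)$ terms below are uniform in these choices and in the code. The bits on the stack before the window are determined by $\Xi$, so we delete them from $B$. Let $M=M(\bX)$ be the string appended during the window. Under $P$ we have $M\preceq B$. We claim that
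\begin{align}\label{eq:claim}
\KL(P\,\|\,Q)\ge\big(1-o(1)-P(|M|>k^2)\big)\,\tfrac12\log k.
\end{align}
In proving this we may assume $\KL(P\,\|\,Q)\le\log k$.

\textbf{Writing is rare under $Q$.}
Put $p_w=P(w\preceq B)$, and call a string $w$ \emph{heavy} if $p_w>2^{-\epsilon k}$. There are at most $2^{\epsilon k}$ heavy strings of each length. Let $\mathcal W$ consist of the strings that are not heavy but whose proper prefixes all are. This set is prefix-free. Define
\[
\cA_1=\{g(\bX)\le k,\text{ and some }w\in\mathcal W\text{ is a prefix of both }M(\bX)\text{ and }B\}.
\]
Conditioning $Q$ on $w\preceq B$ gives another planted law, whose density $g_w$ satisfies $p_wg_w\le g$. The part of $\cA_1$ on which $p_wg_w(\bX)<1/k$ has $Q$-probability at most
\[
\sum_\bx\mu(\bx)\sum_{w\in\mathcal W:\,w\preceq M(\bx)}\frac1k\ \le\ \frac1k.
\]
On the rest of $\cA_1$, the value $\ln g_w(\bX)$ lies within $\ln k$ of $\ln(1/p_w)\ge\epsilon k\ln2$. We cover this range by $O(\log k)$ unit intervals and apply Lemma~\ref{lem:write} to $g_w$. Summing with the weights $p_w$ gives $Q(\cA_1)\le C\log k/\sqrt k$.

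\textbf{Forgetting is rare under $Q$.}
Given $(\bX,B)$, draw $\bX'$ from $\mu$ conditioned on $S(\bX')=S(\bX)$. We extend both $P$ and $Q$ in this way, which leaves their relative entropy unchanged. Choose $\epsilon'>0$ so that Hamming balls of radius $\epsilon'k$ have at most $2^{\epsilon k}$ points. Let $\cA_2$ be the event of Lemma~\ref{lem:forget} with parameter $\epsilon'$. Then $Q(\cA_2)\le C\log k/\sqrt k$.

\textbf{One of the two happens under $P$.}
By \eqref{eq:markov}, $g(\bX)\le k$ with probability $1-o(1)$. If, in addition, $M$ is not heavy, then $\cA_1$ occurs.

If $M$ is heavy and $|M|\le k^2$, then $S$ lies in a set $\mathcal S$ of at most $(k^2+1)2^{\epsilon k+s}$ configurations. A pair $\bx,\bx'$ with the same configuration $z$ has probability $\mu(\bx)\mu(\bx')/P(S=z)$. Summing first over $\bx'$, then over $\bx$ and $z$, gives
\[
P\big(S\in\mathcal S,\ d_H(\bX,\bX')<\epsilon'k,\ \mu(\bX')\le2^{-k(H-\epsilon)}\big)
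\le|\mathcal S|\,2^{\epsilon k}\,2^{-k(H-\epsilon)}\le(k^2+1)2^{-\epsilon k}.
\]
The word $\bX'$ has law $\mu$, so the condition on $\mu(\bX')$ fails with probability $o(1)$. Hence, outside an event of probability $o(1)$, $S\in\mathcal S$ implies $d_H(\bX,\bX')\ge\epsilon'k$.

It remains to check the last condition of $\cA_2$. By the Markov property, the likelihood ratio $L=dP/dQ$ satisfies
\[
L(\bX,B)=\frac{P(B\mid S)}{P(B)\,r(\bX,\bY)},\qquad\text{so that}\qquad
\frac{r(\bX',\bY)}{r(\bX,\bY)}=\frac{L(\bX,B)}{L(\bX',B)}.
\]
Under $P$, the pairs $(\bX,B)$ and $(\bX',B)$ have the same law. We have $P(L<1/k)\le1/k$. Also, $\Exp_P\max\{\log L,0\}\le\KL(P\,\|\,Q)+1$, so $P(\ln L>\sqrt k)=o(1)$. With probability $1-o(1)$, the natural logarithm of the displayed ratio is therefore at least $-\ln k-\sqrt k\ge-k^{2/3}$.

We conclude that $P(\cA_1\cup\cA_2)\ge1-o(1)-P(|M|>k^2)$, and \eqref{eq:dp} proves \eqref{eq:claim}.

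\textbf{Summing over the windows.}
Let $N=\Exp|B|-\ell$. By Markov's inequality, the probabilities $\Prob[|M|>k^2]$ of the different windows sum to at most $N/k^2$. Averaging \eqref{eq:claim} over $\Xi$ and substituting into \eqref{eq:windows}, we obtain
\[
N\Big(1+\frac{\log k}{2k^2}\Big)\ge nI+\Big\lfloor\frac nk\Big\rfloor(1-o(1))\frac{\log k}2-\log(2^{s+1}n+1).
\]
Letting $n\to\infty$ gives $\rho_\app(s)\ge(1-o(1))(H-4\epsilon)(\log s)/(2s)$. As $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

This converse remains valid if the encoder may read everything it has written. It also uses exactness of the simulation only to evaluate the first term of \eqref{eq:identity}, which lets us pass to lossy compression.

\begin{corollary}\label{cor:lossy}
Let $\Delta:\XS\times\YS\to[0,\infty)$ be a distortion measure. Suppose $P_{X,Y}$ is regular, $\Exp\,\Delta(X,Y)=D$, and $\log r(x,y)=f(x)-\lambda\Delta(x,y)$ for some function $f$ and some $\lambda\ge0$. These last two conditions are the usual optimality conditions for a test channel that uses every reproduction letter, so $I$ is the rate-distortion function $R(D)$.

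In Definition~\ref{def:stream}, replace the requirement on the law of $(X^n,Y^n)$ by $\Exp\sum_t\Delta(X_t,Y_t)\le nD$. Then the best asymptotic rate of append-only codes with memory $s$ is
\[
R(D)+(1+o(1))\,\frac{\Ent[X]}{2}\cdot\frac{\log s}{s}.
\]
\end{corollary}

\begin{proof}
Simulating the test channel meets the distortion constraint at this rate. Conversely, the constraint implies $\Exp\log r(X^n,Y^n)\ge nI$. Hence \eqref{eq:windows} holds, and the proof of Theorem~\ref{thm:sharp} applies unchanged.
\end{proof}

The hypotheses hold for Hamming distortion whenever $0<D<(|\XS|-1)\min_x\mu(x)$. In that case $V_y$ puts mass $1-D$ on $y$ and spreads the rest evenly, so the $V_y$ are linearly independent. For fair bits and any $0<D<1/2$, the redundancy is thus asymptotic to $(\log s)/(2s)$.

\section{Conclusion}

For finite channels, the exponential memory efficiency of ANS extends to relative entropy coding exactly when the channel is perfectly representable. Otherwise, in our one-pass model, buffered block coding has the optimal order even against encoders that take bits back, and singularity saves precisely a factor of order $\log s$.

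We found the leading constant only for append-only encoders and regular channels. Whether popping can improve that constant remains open, as do the constant in the singular case and the extension to continuous alphabets.

\begin{thebibliography}{99}
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.
\bibitem{lielgamal} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{sw} S. M. Sriramu and A. B. Wagner, ``Optimal redundancy in exact channel synthesis,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{fsw} G. Flamich, S. M. Sriramu and A. B. Wagner, ``The redundancy of non-singular channel simulation,'' in \emph{Proc. IEEE ISIT}, 2025.
\bibitem{bbrs} G. Flamich and S. Hill, ``Singular relative entropy coding with bits-back rejection sampling,'' arXiv:2604.06055, 2026.
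\bibitem{ringtoss} S. Hill, F. Alajaji, T. Linder and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
\bibitem{functional} G. Flamich, S. Hill, F. Alajaji and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{liconstant} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{duda} J. Duda, ``Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding,'' arXiv:1311.2540, 2013.
\bibitem{townsend} J. Townsend, T. Bird and D. Barber, ``Practical lossless compression with latent variables using bits back coding,'' in \emph{Proc. ICLR}, 2019.
\bibitem{coban} S. E. Coban, Y. Y. Shkel and E. Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.
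\bibitem{ziv} J. Ziv, ``Distortion-rate theory for individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~2, 1980.
\bibitem{zyw} Z. Zhang, E.-H. Yang and V. K. Wei, ``The redundancy of source coding with a fidelity criterion. Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, 1997.
\bibitem{ng} D. L. Neuhoff and R. K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~5, 1982.
\bibitem{shayevitz} O. Shayevitz, E. Meron, M. Feder and R. Zamir, ``Delay and redundancy in lossless source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.
\bibitem{lubell} D. Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol.~1, 1966.
\bibitem{eldanlee} R. Eldan and J. R. Lee, ``Regularization under diffusion and anticoncentration of the information content,'' \emph{Duke Math. J.}, vol.~167, no.~5, 2018.
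\bibitem{chen} Y. Chen, ``Talagrand's convolution conjecture up to loglog via perturbed reverse heat,'' arXiv:2511.19374, 2025.
\bibitem{lgf} J. Lu, S. Guo and E. X. Fang, ``Weak-type bounds for convolution on the Boolean hypercube,'' arXiv:2608.15515, 2026.
\bibitem{dsc} P. Diaconis and L. Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~6, no.~3, 1996.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\end{thebibliography}

\appendices

\section{The Stack Hides Only $O(s)$ Bits}\label{app:stack}

We prove Lemma~\ref{lem:stack} using the familiar decomposition of a pushdown computation into excursions. A \emph{moment} is the instant after a move, and it belongs to the round of that move. The start is a moment of round $0$. The \emph{snapshot} at a moment consists of the register and one bit recording whether the round has ended.

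\textbf{The excursion around round $b$.}
Let $h$ be the minimum stack height from the end of round $b$ onwards. Let $\tau'$ be the first moment in that period with height $h$, and let $v\ge b$ be its round. Let $\tau$ be the last moment with height $h$ up to the end of round $b$, or the start if there is none. Let $u\le b$ be its round.

Heights change by at most one per move, so the height is at least $h$ from $\tau$ onwards. The bottom $h$ bits therefore never change after $\tau$. They form the whole stack at $\tau'$, and they are a prefix of $B$. If $u\ge1$, they also form the whole stack at $\tau$.

\textbf{Long excursions are unlikely.}
Let $E_{u,v}$ be the event that the two rounds take given values $u,v$, where $J=v-u-1\ge1$. Put $T'=\{u+1,\dots,v-1\}$, and condition on $Z'$ and on all inputs outside $T'$.

On $E_{u,v}$, the stack at $\tau'$ has at most $(J+2)2^s$ possible values. Indeed, if $u\ge1$, it is one of the at most $2^s$ stacks seen in round $u$. If $u=0$, it is $B_0$ with at most $(J+1)2^s$ bits removed. This stack and the snapshot at $\tau'$ determine $B$. So on $E_{u,v}$, the word $Y_{T'}$ belongs to a list of at most $(J+2)2^{2s+1}$ words, and the list does not depend on $X_{T'}$.

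For each fixed word $y^J$, Markov's inequality gives $\Prob[r(X_{T'},y^J)\ge2^{JI/2}]\le2^{-JI/2}$. Without any conditioning, the variables $\log r(X_t,Y_t)$ are iid and bounded, with mean $I$. Hoeffding's inequality gives $\Prob[r(X_{T'},Y_{T'})<2^{JI/2}]\le2^{-cJ}$. Therefore
\[
\Prob[E_{u,v}]\le(J+2)\,2^{2s+1-JI/2}+2^{-cJ}.
\]
There are at most $J+2$ pairs $u\le b\le v$ for each $J$. Summing, we find a constant $C_1$ with $\Prob[v-u>C_1s]\le2^{-s}$.

\textbf{Describing the configuration.}
Suppose $v-u\le C_1s$. Given $(B,\Xi)$, we recover $S$ by rerunning the encoder from $\tau$. For this it is enough to specify $u$, the inputs of rounds $u,\dots,b$, the snapshot at $\tau$, and $h$. The height $h$ is within $(k+C_1s)2^s$ of the height after round $b-k$, which $\Xi$ determines. Since $k\le s^2$, this description takes $O(s)$ bits.

Otherwise, we specify $\bX$. Allowing one bit to distinguish the cases, we obtain
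\[
\Ent[S\mid B,\Xi]\le1+O(s)+2^{-s}k\log|\XS|=O(s),
\]
which proves the lemma.

\section{Approximate Decisions Are Rare}\label{app:decide}

We prove Lemma~\ref{lem:decide}. Let $\theta=r(x_1,y_0)/r(x_0,y_0)>1$, and let $\delta<\alpha/2$ be chosen below. Let $G$ be the event in the lemma with the added condition $g(\bX)\ge1/k$. By \eqref{eq:markov}, it suffices to bound $Q(G)$. We show that changing a few letters from $x_0$ to $x_1$ almost always leaves $G$, and then use Lubell's random chain argument \cite{lubell}.

\textbf{Leaving $G$.}
Let $(\bx,\by)\in G$ and $m\le\delta k$. Let $J$ be a uniformly random sequence of $m$ distinct elements of $A=A(\bx,\by)$, and denote its law by $p_\by$. Write $\bx^J$ for $\bx$ with the letters in $J$ changed to $x_1$, and put
\[
q(\bx,J)=Q(Y_j=y_0\text{ for all }j\in J\mid\bX=\bx).
\]
Keeping only the words that equal $y_0$ on $J$ in the sum defining $g$ gives $g(\bx^J)\ge\theta^mg(\bx)\,q(\bx,J)$. Thus $(\bx^J,\by)\in G$ forces
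\begin{align}\label{eq:smallq}
q(\bx,J)\le k^2\theta^{-m}.
\end{align}

We compare $p_\by$ with a law that depends on $\bx$ alone. The set $\hat A=A(\bx,\hat\by(\bx))$ differs from $A$ in at most $\delta k$ elements. Let $\zeta$ be the mixture of the uniform laws on $\hat A$ and on $\{1,\dots,k\}$, with weights $1-\sqrt\delta$ and $\sqrt\delta$. Then
\[
\sum_J\frac{p_\by(J)^2}{\zeta^{\otimes m}(J)}
\le\Bigg(\frac{\sum_{j\in A}1/\zeta(j)}{(|A|-\delta k)^2}\Bigg)^{m}
\le\Bigg(\frac{|A|(|A|+\delta k)/(1-\sqrt\delta)+\sqrt\delta\,k^2}{(|A|-\delta k)^2}\Bigg)^{m}.
\]
As $|A|\ge\alpha k$, the last base tends to $1$ uniformly as $\delta\to0$. Fix $\delta$ so that it is at most $\sqrt\theta$.

For fixed $\bx$, the Cauchy--Schwarz inequality now gives
\begin{align*}
\sum_{\by:\,(\bx,\by)\in G}Q(\by\mid\bx)\sum_{J\text{ obeying }\eqref{eq:smallq}}p_\by(J)
&\le\theta^{m/4}\Bigg(\sum_{J\text{ obeying }\eqref{eq:smallq}}\zeta^{\otimes m}(J)\,q(\bx,J)\Bigg)^{1/2}\\
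&\le k\,\theta^{-m/4}.
\end{align*}
Here we used that $p_\by(J)>0$ only if $\by$ equals $y_0$ on $J$. For $(\bx,\by)\in G$, define
\[
\psi(\bx,\by)=\sum_{m_0\le m\le\delta k}\Prob_J[(\bx^J,\by)\in G],\qquad m_0=\lceil C\log k\rceil.
\]
For large enough $C$, the preceding bound gives $\Exp_Q[\psi\,\mathbf 1_G]\le1/k$. So $G'=G\cap\{\psi\le1\}$ satisfies $Q(G)\le Q(G')+1/k$.

\textbf{Counting along a chain.}
Condition on $\bY=\by$, on the set $U=\{j:Y_j=y_0,\ X_j\in\{x_0,x_1\}\}$, and on the letters of $\bX$ outside $U$. We may assume $|U|\ge\alpha k$, since otherwise $G'$ is impossible. The letters in $U$ are iid with a fixed non-degenerate law on $\{x_0,x_1\}$. The number of them equal to $x_1$ therefore takes each value with probability at most $C/\sqrt k$.

Start with $x_0$ throughout $U$, and change these letters to $x_1$ one at a time in a uniformly random order. After $i$ steps, this chain has the law of $\bX$ given that exactly $i$ letters in $U$ equal $x_1$. Hence the conditional probability of $G'$ is at most $C/\sqrt k$ times the expected number of visits of the chain to $G'$.

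Divide the chain into $O(1/\delta)$ segments of at most $\delta k$ steps. At the first visit in a segment, the next $m$ changed positions have law $p_\by$, and $\psi\le1$. Each segment thus contributes at most $m_0+1$ expected visits. This gives $Q(G')\le C\log k/\sqrt k$, as required.

\section{Writing and Forgetting Are Rare}\label{app:gradient}

Throughout this appendix $r>0$. Changing one letter changes $\ln g$ by at most $\kappa=\ln(\max r/\min r)$. Let $\bx^{j\to x}$ be $\bx$ with its $j$th letter replaced by $x$, and define
\[
|\nabla_jf|^2(\bx)=\sum_{x\in\XS}\mu(x)\big(f(\bx^{j\to x})-f(\bx)\big)^2,\qquad|\nabla f|^2=\sum_{j=1}^k|\nabla_jf|^2.
\]
Anti-concentration of $\ln g$ is the subject of Talagrand's convolution conjecture \cite{eldanlee,chen,lgf}, and the next estimate is related to the time-smoothed bound in \cite{chen}. Those works seek dimension-free bounds. We need Lemma~\ref{lem:write} only for $a$ of order $k$, where a short direct argument suffices.

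\begin{lemma}\label{lem:gradient}
For every planted law $Q$ and all $a\le a'$,
\[
\Exp_Q\big[|\nabla\ln g|^2(\bX)\,\mathbf 1\{a\le\ln g(\bX)\le a'\}\big]\le C(a'-a+1)\sqrt k.
\]
\end{lemma}

\begin{proof}
Clip $\ln g$ to $[a-\kappa,a'+\kappa]$ and subtract $a$. Call the result $f$, so that $|f|\le a'-a+\kappa$. Let $\bX\sim\mu$, and let $\bX^{(j)}$ be $\bX$ with its $j$th letter resampled from $\mu$. Averaging $r(\bx,\by)$ over the $j$th letter of $\bx$ deletes its $j$th factor. By exchangeability of $\bX$ and $\bX^{(j)}$,
\begin{align*}
\frac12\sum_j\Exp_\mu\big[(f(\bX)-f(\bX^{(j)}))(g(\bX)-g(\bX^{(j)}))\big]
&=\sum_j\Exp_\mu\big[f(\bX)(g(\bX)-g(\bX^{(j)}))\big]\\
&=\Exp_Q\Big[f(\bX)\sum_j\Big(1-\frac1{r(X_j,Y_j)}\Big)\Big].
\end{align*}
Under $Q$ and given $\bY$, the terms of the last sum are independent and bounded. They have mean zero because $r>0$. The right side is therefore at most $C(a'-a+1)\sqrt k$.

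Every product on the left is non-negative. If $\ln g(\bX)\in[a,a']$, neither value is clipped. Writing $t=\ln g(\bX^{(j)})-\ln g(\bX)$, the product then equals $g(\bX)\,t(e^t-1)\ge e^{-\kappa}g(\bX)\,t^2$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:write}]
The logarithmic Sobolev inequality for products of a fixed finite measure \cite{dsc} states that every $f:\XS^k\to\mathbb R$ satisfies
\[
\Exp_\mu\big[f^2\ln(f^2/\Exp_\mu f^2)\big]\le C\,\Exp_\mu|\nabla f|^2,
\]
with $C$ independent of $k$. By Jensen's inequality, the left side is at least $\Exp_\mu[f^2]\ln(1/\mu(f\ne0))$.

Take $f=\chi(\ln g)$, where $\chi$ is $1$-Lipschitz, equals $1$ on $[a,a+1]$, and vanishes outside $[a-1,a+2]$. Markov's inequality gives $\mu(f\ne0)\le e^{1-a}$. Also $|\nabla f|^2\le|\nabla\ln g|^2$, and $|\nabla f|^2$ vanishes unless $\ln g\in[a-1-\kappa,a+2+\kappa]$. On that set $g\ge ce^a$, so Lemma~\ref{lem:gradient} gives $\Exp_\mu|\nabla f|^2\le Ce^{-a}\sqrt k$. Hence
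\[
Q(a\le\ln g\le a+1)\le e^{a+1}\Exp_\mu f^2\le\frac{C\sqrt k}{a-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
We reveal a few random letters of $\bY$, a device known as pinning \cite{montanari}. We then show that the event forces the resulting density to have a large gradient.

\textbf{A single-letter inequality.}
For a distribution $\sigma$ on $\YS$, put $u_\sigma(x)=\sum_y\sigma(y)r(x,y)$. There are $\gamma,C>0$ such that, for all $\sigma$ and all $x\ne x'$,
\begin{align}\label{eq:single}
\sum_y\frac{\sigma(y)r(x,y)}{u_\sigma(x)}\ln\frac{r(x',y)}{r(x,y)}
\le-\gamma+C\sum_{z\in\XS}\mu(z)\Big(\ln\frac{u_\sigma(z)}{u_\sigma(x)}\Big)^2.
\end{align}
To see this, suppose the last sum vanishes. Then $u_\sigma$ is constant, and the constant is $1$ because $\Exp_\mu u_\sigma=1$. Thus $\sum_y\sigma(y)V_y=\mu$. The left side is then minus the relative entropy, in nats, between the distributions $\sigma(\cdot)r(x,\cdot)$ and $\sigma(\cdot)r(x',\cdot)$. These differ by Definition~\ref{def:regular}, so the left side is strictly negative.

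By compactness, the left side is at most some $-\gamma<0$ on an open neighbourhood of all such $\sigma$. Outside this neighbourhood the last sum is bounded away from zero, so a large $C$ gives \eqref{eq:single}.

\textbf{Pinning.}
Define
\[
\phi_j=\ln\frac{r(X'_j,Y_j)}{r(X_j,Y_j)}\in[-\kappa,\kappa],\qquad\Phi=\frac1k\sum_j\phi_j,\qquad\eta=\frac{\gamma\epsilon}8.
\]
Draw $m=\lceil C\log k\rceil$ independent uniform indices, independently of everything else. Let $\Omega$ record these indices and the letters of $\bY$ at them. Let $\hat\Phi$ be the average of $\phi_j$ over the sampled indices, and let $\bar\Phi=\Exp_Q[\Phi\mid\bX,\bX',\Omega]$.

For large $C$, Hoeffding's inequality gives $Q(|\hat\Phi-\Phi|>\eta)\le1/k$. Since $\hat\Phi$ is a function of $(\bX,\bX',\Omega)$,
\[
|\bar\Phi-\hat\Phi|\le\eta+2\kappa\,Q\big(|\hat\Phi-\Phi|>\eta\,\big|\,\bX,\bX',\Omega\big).
\]
By Markov's inequality, $|\bar\Phi-\Phi|\le3\eta$ outside an event of probability $O(1/k)$.

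\textbf{The gradient is large.}
Given $\Omega$, the pair $(\bX,\bY)$ is again planted. Call its density $g_\Omega$. Let $\sigma_j$ be the law of $Y_j$ given $\Omega$ and all letters of $\bX$ except the $j$th. By Bayes' rule, $g_\Omega(\bX^{j\to z})$ is proportional to $u_{\sigma_j}(z)$ as a function of $z$. Likewise, the law of $Y_j$ given $(\bX,\bX',\Omega)$ is $\sigma_j(\cdot)r(X_j,\cdot)/u_{\sigma_j}(X_j)$.

We apply \eqref{eq:single} at each $j$ with $X_j\ne X'_j$, and note that $\phi_j=0$ elsewhere. This gives
\[
k\bar\Phi\le-\gamma\,d_H(\bX,\bX')+C\,|\nabla\ln g_\Omega|^2(\bX).
\]
On the event in the lemma, $d_H(\bX,\bX')\ge\epsilon k$ and $\Phi\ge-k^{-1/3}\ge-\eta$ for large $k$. Apart from probability $O(1/k)$, we then have $\bar\Phi\ge-4\eta=-\gamma\epsilon/2$, and so $|\nabla\ln g_\Omega|^2(\bX)\ge ck$.

\textbf{The density lies in a short range.}
Let $p$ be the probability of the revealed letters, given the sampled indices. Then $p\,g_\Omega\le g$. Apart from probability $2/k$, we have both $p\ge|\YS|^{-m}/k$ and, by \eqref{eq:markov}, $g_\Omega(\bX)\ge1/k$. Together with $g(\bX)\le k$, this places $\ln g_\Omega(\bX)$ in the interval
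\[
[-\ln k,\ 2\ln k+m\ln|\YS|],
\]
which has length $O(\log k)$. By Lemma~\ref{lem:gradient} applied conditionally on $\Omega$, and Markov's inequality, the probability of lying in this interval with $|\nabla\ln g_\Omega|^2\ge ck$ is at most $C\log k/\sqrt k$. Adding the $O(1/k)$ exceptional terms completes the proof.
\end{proof}

\end{document}
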